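\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\takeaway}{\noindent\textbf{Take-away.} }

\title{On the Coverage--Size Trade-off in Conformal Prediction:\\ A Shorter Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets can be calibrated to give every group the same coverage or the same expected size. Gao et al.\ (2026) proved that these goals conflict, with a lower bound on the disparity in each direction. We give a simpler proof under the same assumptions and with the same constants. The original argument converts a change in size into a change in threshold, and then into a change in coverage. We compare size and coverage directly. First, a threshold increase adds at least as much expected size as coverage, because the true label is one of the labels counted. Second, it adds at least a fixed fraction as much coverage as size, by a single integration. Each of these facts gives one direction of the theorem. The same argument improves the first bound by an additive term, and replaces the ratio of two worst-case slopes in the second by the worst case of their ratio.
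\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal prediction (CP) \citep{vovk2005} turns a classifier into a set-valued predictor by keeping every label whose nonconformity score is at most a calibrated threshold. The resulting sets are judged by their \emph{coverage}, the probability that they contain the true label, and by their \emph{expected size}. When the population is divided into groups, one threshold per group can be used to equalize either quantity.

The main result of \citet[Theorems 3 and 4]{gao2026burden} is that equalizing one quantity forces a disparity in the other. Most of the work lies in the direction from size to coverage. There, their proof bounds how far each threshold must move to reach a common size, and then bounds the change in coverage over that distance. It does so once for thresholds that rise and again for thresholds that fall.

The distance moved by the threshold does not appear in the conclusion, and the proof can do without it. Let $\Delta F$ and $\Delta\ell$ be the coverage and expected size that a group gains when its threshold is raised. Both directions follow from
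\begin{equation}
\label{eq:sandwich}
\kappa\,\Delta\ell\ \le\ \Delta F\ \le\ \Delta\ell ,
\end{equation}
where $\kappa$ is a lower bound on the local rate at which size is exchanged for coverage. The right inequality shows that equal coverage costs size parity. The left one shows that equal size costs coverage parity.

This note makes two contributions.
\begin{itemize}
\item We prove the full bidirectional theorem from \eqref{eq:sandwich}. The proof uses one integration in place of four, and no estimate of threshold displacement.
\item With no further argument, we strengthen both directions. In an example, the first bound applies where the original assumption fails, and the second is exact while the original bound is arbitrarily small.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:within} proves \eqref{eq:sandwich}, and Section~\ref{sec:tradeoffs} states the trade-offs. Section~\ref{sec:example} gives the example and Section~\ref{sec:conclusion} concludes. The entire proof of the main result consists of Lemma~\ref{lem:sandwich} and the first two proofs in Appendix~\ref{app:proofs}.

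\section{Related Work}
\label{sec:related}

\textbf{Equalized Coverage} was proposed as a fairness criterion by \citet{romano2020}, and \textbf{Equalized Set Size} by \citet{cresswell2025}; \citet{liu2026} compare their downstream effects. \citet{gao2026burden} established the conflict between them, in analogy with the impossibility theorems for risk scores \citep{chouldechova2017,kleinberg2017}. Theirs is the closest work to ours. The setting, the two assumptions and the theorems being reproved are due to them, as is the splitting of the size gap that we use in the coverage-to-size direction. Later papers cite their result while studying disparities within finer strata \citep{gao2026tilted} and the effect of robust training \citep{octadion2026}. We know of no proof of it other than the original.

The ingredients of our argument are classical. Weighing error directly against the average number of labels goes back at least to \citet{ha1997}, and underlies the optimal set-valued classifiers of \citet{sadinle2019}. The right inequality in \eqref{eq:sandwich} says that the expected number of false labels is non-decreasing in the threshold; this number is the population version of the \emph{observed excess} of \citet{vovk2016}. The left inequality is the integral form of the comparison in Cauchy's mean value theorem. Our contribution is the observation that these two facts give the fairness theorem directly.

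\section{Coverage and Set Size within a Group}
\label{sec:within}

How much coverage does a group gain for a given increase in set size? We fix notation and then bound the gain from both sides.

\subsection{Conformal Prediction}

We work at the population level, as in \citep{gao2026burden}. Let $(X,Y)$ be a random input and label, with $Y$ in a finite set $\mathcal Y$, and let $S(x,y)$ be a measurable real-valued score. The group $G=G(X)$ takes values in a finite set $\mathcal G$, with $p_g:=\PP(G=g)>0$. A threshold $t$ determines the prediction set $C_t(x):=\{y:S(x,y)\le t\}$, whose coverage and expected size in group $g$ are
\[
F_g(t):=\PP\{Y\in C_t(X)\mid G=g\},
\qquad
\ell_g(t):=\E\bigl[\,|C_t(X)|\bigm| G=g\bigr].
\]
Fix $\alpha\in(0,1)$. Group-wise calibration uses the threshold $q_g:=\inf\{t:F_g(t)\ge1-\alpha\}$ and has expected size $\lambda_g:=\ell_g(q_g)$. Since $F_g$ is the conditional CDF of $S(X,Y)$, the definition of $q_g$ and right-continuity give
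\begin{equation}
\label{eq:quantile}
F_g(q_g^-)\ \le\ 1-\alpha\ \le\ F_g(q_g).
\end{equation}

\subsection{The Coverage--Size Comparison}

\begin{lemma}[Coverage--size comparison]
\label{lem:sandwich}
For a group $g$ and thresholds $s\le t$, put $\Delta F:=F_g(t)-F_g(s)$ and $\Delta\ell:=\ell_g(t)-\ell_g(s)$.
\begin{enumerate}
\item[(a)] We have $0\le\Delta F\le\Delta\ell$. In particular, $\ell_g$ is non-decreasing.
\item[(b)] If $F_g$ and $\ell_g$ are absolutely continuous on $[s,t]$ and $F_g'\ge\kappa\ell_g'$ almost everywhere there, then $\Delta F\ge\kappa\,\Delta\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A:=\{y:s<S(X,y)\le t\}$ be the set of added labels. For (a), take expectations given $G=g$ in $0\le\mathbf 1\{Y\in A\}\le|A|$. For (b), integrate the hypothesis over $[s,t]$.
\end{proof}

\takeaway Of the labels that a higher threshold lets in, a fraction between $\kappa$ and $1$ are correct.

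\section{Trade-offs between Calibration Policies}
\label{sec:tradeoffs}

\subsection{Equal Coverage versus Equal Expected Set Size}

We begin with the policy $\{q_g\}$. The first assumption is Assumption~2 of \citep{gao2026burden}.

\begin{assumption}[No compensation]
\label{ass:forward}
For some reference group $r$, the set $\mathcal H:=\{g\ne r:q_g\ge q_r\}$ is nonempty, and each $g\in\mathcal H$ satisfies $\ell_g(q_r)-\ell_r(q_r)\ge c_g$ for a constant $c_g>0$.
\end{assumption}

The next statement is their Theorem~3, with the bracketed term added.

\begin{theorem}[From equal coverage to size disparity]
\label{thm:forward}
Let every $F_g$ be continuous and let Assumption~\ref{ass:forward} hold. Then the policy $\{q_g\}$ covers each group with probability exactly $1-\alpha$, and for all $g\in\mathcal H$,
\begin{equation}
\label{eq:forward}
\lambda_g-\lambda_r\ \ge\ c_g+\bigl[1-\alpha-F_g(q_r)\bigr]\ \ge\ c_g .
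\end{equation}
Hence this policy does not equalize expected set size:
\begin{equation}
\label{eq:aggregate}
\max_{a,b\in\mathcal G}|\lambda_a-\lambda_b|\ge\max_{g\in\mathcal H}c_g>0,
\qquad
D_r^2:=\sum_{g\in\mathcal H}p_g(\lambda_g-\lambda_r)^2\ge\sum_{g\in\mathcal H}p_gc_g^2>0 .
\end{equation}
\end{theorem}

\begin{remark}
\label{rem:zero}
The proof of \eqref{eq:forward} does not use the sign of $c_g$, and the bracket is positive whenever $q_g>q_r$. In that case $c_g=0$ is enough to force $\lambda_g>\lambda_r$.
\end{remark}

\takeaway Whatever coverage a group lacks at the reference threshold is added to its size gap.

\medskip
For the reverse direction, fix a common size $\lambda$ and thresholds $\tau_g$ with $\ell_g(\tau_g)=\lambda$ for all $g$. Let $J_g$ be the closed interval with endpoints $q_g$ and $\tau_g$. The following are Assumption~3 and Theorem~4 of \citep{gao2026burden}.

\begin{assumption}[Local regularity]
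\label{ass:reverse}
For each $g$, the restrictions of $F_g$ and $\ell_g$ to $J_g$ are absolutely continuous, and there are constants $m_g,V_g\in(0,\infty)$ with $F_g'\ge m_g$ and $|\ell_g'|\le V_g$ almost everywhere on $J_g$.
\end{assumption}

\begin{theorem}[From equal size to coverage disparity]
\label{thm:reverse}
Let Assumption~\ref{ass:reverse} hold and put $\kappa_g:=m_g/V_g$.
\begin{enumerate}
\item[(i)] If $\lambda_g<\lambda$, then $F_g(\tau_g)-(1-\alpha)\ge\kappa_g(\lambda-\lambda_g)$.
\item[(ii)] If $\lambda_g>\lambda$, then $(1-\alpha)-F_g(\tau_g)\ge\kappa_g(\lambda_g-\lambda)$.
\end{enumerate}
Hence, whenever $\lambda_g<\lambda<\lambda_{g'}$,
\begin{equation}
\label{eq:pair}
\max_{a,b\in\mathcal G}|F_a(\tau_a)-F_b(\tau_b)|
\ \ge\ F_g(\tau_g)-F_{g'}(\tau_{g'})
\ \ge\ \kappa_g(\lambda-\lambda_g)+\kappa_{g'}(\lambda_{g'}-\lambda)\ >\ 0 .
\end{equation}
\end{theorem}

\begin{remark}
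\label{rem:rate}
The proof uses the two slope bounds only through $F_g'\ge\kappa_g\ell_g'$. They can therefore be dropped, and $\kappa_g$ taken to be any positive constant for which this inequality holds almost everywhere on $J_g$.
\end{remark}

\takeaway Groups whose sets are enlarged to the common size become over-covered, and groups whose sets are reduced to it become under-covered.

\subsection{Bounds on Policy-Conversion Distortions}

Lemma~\ref{lem:sandwich} also bounds the root mean square cost of changing policy. Write $\|Z\|:=(\E Z^2)^{1/2}$, use the subscript $G$ for a quantity evaluated at the random group, and read $0/0$ as $0$.

\begin{corollary}[From equal coverage to equal size]
\label{cor:size}
Let Assumption~\ref{ass:reverse} hold and put $\kappa_{\rm eff}:=\|\kappa_G(\lambda-\lambda_G)\|/\|\lambda-\lambda_G\|$. Then
\[
\kappa_{\rm eff}\,\sd(\lambda_G)\ \le\ \|F_G(\tau_G)-F_G(q_G)\|\ \le\ \|\lambda-\lambda_G\| .
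\]
\end{corollary}

Next, let $q$ be the $(1-\alpha)$-quantile of the pooled CDF $\sum_gp_gF_g$, and put $\varepsilon_g:=F_g(q)-(1-\alpha)$.

\begin{corollary}[From pooled calibration to equal coverage]
\label{cor:pooled}
Let each $F_g$ be continuous at $q$ and $q_g$, and absolutely continuous between them with $F_g'\ge m_g(q)$ almost everywhere, for a constant $m_g(q)\ge0$. Put $m_{\rm eff}:=\|m_G(q)\,(q-q_G)\|/\|q-q_G\|$. Then
\[
m_{\rm eff}\,\sd(q_G)\ \le\ \sd(\varepsilon_G)\ \le\ \|\ell_G(q_G)-\ell_G(q)\| .
\]
\end{corollary}

The left inequalities are Corollary~2 and Theorem~2 of \citep{gao2026burden}, respectively. The right inequalities are supplied by Lemma~\ref{lem:sandwich}(a).

\medskip
\takeaway Removing the coverage distortion of a pooled threshold causes at least as much size distortion. This needs no assumption on the size curves.

\section{An Exact Example}
\label{sec:example}

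Take $\alpha=0.1$, two groups and binary labels. Let $X=(G,U)$, with $U$ uniform on $[0,1]$ and independent of $G$, and let $\PP(Y=1\mid X)=\pi_G$, with $\pi_1=0.2$ and $\pi_2=0.4$. For an increasing piecewise linear bijection $H$ of $[0,1]$, set $S(X,0)=U-1$ and $S(X,1)=H^{-1}(U)$. Changing $H$ only relabels the thresholds. For $t\in[0,1]$,
\[
\ell_g(t)=1+H(t),\qquad F_g(t)=1-\pi_g+\pi_gH(t).
\]
Thus $H(q_1)=1/2$ and $H(q_2)=3/4$, so $\lambda_1=3/2$ and $\lambda_2=7/4$.

\paragraph{Coverage to size.} The two size curves coincide, so Assumption~\ref{ass:forward} fails. Remark~\ref{rem:zero}, with $r=1$ and $c_2=0$, still gives $\lambda_2-\lambda_1\ge0.9-F_2(q_1)=0.1$.

\paragraph{Size to coverage.} At the common size $\lambda=13/8$, the coverages are $0.925$ and $0.85$. Since $F_g'=\pi_g\ell_g'$, Remark~\ref{rem:rate} allows $\kappa_g=\pi_g$, and \eqref{eq:pair} gives the exact gap $0.2/8+0.4/8=0.075$ for every $H$. Now choose $H$ to have two slopes in ratio $M>1$ inside each $J_g$. Any constants in Assumption~\ref{ass:reverse} then satisfy $m_g/V_g\le\pi_g/M$, so the original bound is at most $0.075/M$. The step through threshold displacement can therefore lose an arbitrarily large factor.

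\section{Conclusion}
\label{sec:conclusion}

The two directions of the theorem of \citet{gao2026burden} correspond to the two sides of $\kappa\,\Delta\ell\le\Delta F\le\Delta\ell$. Their proof was already elementary. The simplification is the removal of its intermediate estimate in the size-to-coverage direction. In the other direction, where their argument was already very short, ours is equally short and proves more. Like the original, our results concern fixed groups and population thresholds, and say nothing about finite-sample calibration error.

\appendix

\section{Technical Discussion}
\label{app:discussion}

Nothing in this appendix is needed for the proofs.

\subsection{Comparison with the Original Argument}

When $\lambda_g<\lambda$, \citet{gao2026burden} integrate $\ell_g'$ to obtain $\tau_g-q_g\ge(\lambda-\lambda_g)/V_g$, integrate $F_g'$ to obtain $F_g(\tau_g)-F_g(q_g)\ge m_g(\tau_g-q_g)$, and substitute one bound into the other. They repeat these steps when $\lambda_g>\lambda$. The proof of their Corollary~2 merges the cases by taking absolute values. It still passes through the displacement, and it gives up the signs needed for \eqref{eq:pair}.

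\begin{center}
\begin{tabular}{lccc}
\toprule
Argument & Integrations & Displacement bounds & Signed conclusion\\
\midrule
Theorem 4 of \citep{gao2026burden} & 4 & 2 & yes\\
Corollary 2 of \citep{gao2026burden} & 2 & 1 & no\\
Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:reverse} here & 1 & 0 & yes\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Atoms and Flat Pieces}

The original proof uses $F_g(q_g)=1-\alpha$ in both cases of Theorem~\ref{thm:reverse}. Assumption~\ref{ass:reverse} by itself allows an atom at $q_g$ when $\tau_g>q_g$. Our proof covers this case through \eqref{eq:quantile}.

Theorem~\ref{thm:forward}, like the original, concerns the policy $\{q_g\}$. If $q_r$ is the only solution of $F_r(t)=1-\alpha$, its bounds extend to every policy $\{t_g\}$ with exact coverage, because then $t_r=q_r$ and $t_g\ge q_g$. Without such a condition the extension is false. Take two groups $r,g$ and labels $0,1,2$ of probabilities $1-\alpha,\alpha,0$, independently of $X=(G,U)$, where $U$ is uniform on $[0,1]$ in each group. Give labels $0$ and $1$ the scores $U$ and $U+4$. Give label $2$ the score $2$ in group $r$ and $0$ in group $g$. Both CDFs are continuous, $q_r=q_g=1$, and Assumption~\ref{ass:forward} holds with $c_g=1$. Yet the threshold $2$ gives both groups coverage $1-\alpha$ and size $2$.

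\section{Proofs of Theoretical Results}
\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:forward}}

Continuity and \eqref{eq:quantile} give $F_g(q_g)=1-\alpha$. For $g\in\mathcal H$, Assumption~\ref{ass:forward} and Lemma~\ref{lem:sandwich}(a) on $[q_r,q_g]$ give
\[
\lambda_g-\lambda_r-c_g\ \ge\ \ell_g(q_g)-\ell_g(q_r)\ \ge\ 1-\alpha-F_g(q_r)\ \ge\ 0 .
\]
This is \eqref{eq:forward}. Maximizing over $\mathcal H$, or squaring and summing with weights $p_g$, gives \eqref{eq:aggregate}. \qed

\subsection*{Proof of Theorem~\ref{thm:reverse}}

Almost everywhere on $J_g$ we have $F_g'\ge m_g=\kappa_gV_g\ge\kappa_g\ell_g'$, so Lemma~\ref{lem:sandwich}(b) applies to $J_g$. As $\ell_g$ is non-decreasing, the endpoint with the larger size is the right endpoint. The lemma therefore reads
\begin{align*}
F_g(\tau_g)-F_g(q_g)&\ge\kappa_g(\lambda-\lambda_g)&&\text{if }\lambda_g<\lambda,\\
F_g(q_g)-F_g(\tau_g)&\ge\kappa_g(\lambda_g-\lambda)&&\text{if }\lambda_g>\lambda.
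\end{align*}
The first line gives (i), since $F_g(q_g)\ge1-\alpha$. In the second, $\tau_g<q_g$ and $F_g$ is continuous on $[\tau_g,q_g]$, so $F_g(q_g)=F_g(q_g^-)\le1-\alpha$ by \eqref{eq:quantile}; this gives (ii). Adding (i) for $g$ to (ii) for $g'$ gives \eqref{eq:pair}. \qed

\subsection*{Proof of Corollary~\ref{cor:size}}

Both parts of Lemma~\ref{lem:sandwich}, applied to $J_g$, give
\[
\kappa_g|\lambda-\lambda_g|\ \le\ |F_g(\tau_g)-F_g(q_g)|\ \le\ |\lambda-\lambda_g| .
\]
Take norms and, as in \citep{gao2026burden}, use $\|\lambda-\lambda_G\|\ge\sd(\lambda_G)$. \qed

\subsection*{Proof of Corollary~\ref{cor:pooled}}

For the left inequality we follow \citep{gao2026burden}. Continuity at the quantiles gives $F_g(q_g)=1-\alpha=\sum_ap_aF_a(q)$. Hence $\varepsilon_g=F_g(q)-F_g(q_g)$ and $\E\varepsilon_G=0$, so $\|\varepsilon_G\|=\sd(\varepsilon_G)$. Integrating the density bound, and then applying Lemma~\ref{lem:sandwich}(a), gives
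\[
m_g(q)\,|q-q_g|\ \le\ |\varepsilon_g|\ \le\ |\ell_g(q_g)-\ell_g(q)| .
\]
Take norms and use $\|q-q_G\|\ge\sd(q_G)$. \qed

\end{document}
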